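Claude

*Autonomous unpublished manuscript*

Letter

# A Short Proof of Exponential Convergence of a Primal-Dual Dynamical System for Smooth Strongly Convex Optimization With Linear Constraints

Dear editor,

Continuous-time methods that drive a Lagrange multiplier by the constraint residual are a standard tool for constrained optimization problems (COPs), notably on networks [1]. When the constraints are linearly dependent, the dual function is not strongly concave, and exponential rates become harder to prove.

Global exponential stability of primal-dual gradient dynamics is proved in [2] under a full row rank condition, and a semi-global result for nonlinear inequalities is given in [3]. Guo, Shi, and Cao [4, Theorem 1] prove exponential convergence of a projected primal-dual dynamical system (PDDS) for smooth strongly convex costs under a strong Slater condition. They import the decisive estimate, a dual error bound, from [5, Theorem 3.2]. That bound extends the theory of Luo and Tseng [6] and rests on Hoffman's lemma [7]. The shortest alternative known to us uses quadratic growth [8], which again comes from Hoffman's lemma, as do the error bounds for piecewise linear maps in [9], [10].

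This letter proves [4, Theorem 1] without an error bound, Hoffman's lemma, or any prior information about the dual optimal set. We differentiate the squared speed of the multiplier and find that it never increases. Once the speed is small, a singular value estimate makes it decay exponentially, and integration finishes the proof. The cost and step size conditions are those of [4], while feasibility replaces the Slater condition. The rate is explicit and independent of the initial multiplier, although the prefactors depend on it.

**Problem statement:**

We study the COP

$$f_{opt}=\min_{x\in\mathbb R^n}f(x),\qquad \text{s.t. } A_1x=b_1,\ A_2x\le b_2 \tag{1}$$

with $m_1$ equalities and $m_2$ inequalities.

*Assumption 1:* Problem (1) is feasible, $f:\mathbb R^n\to\mathbb R$ is $\mu_f$-strongly convex, and $\nabla f$ is $l_f$-Lipschitz.

Then (1) has a unique solution $x^*$. Put $m=m_1+m_2$, $H=[A_1^T,A_2^T]^T$, $h=[b_1^T,b_2^T]^T$, $\mathbb D=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$, and

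$$L(x,\lambda)=f(x)+\lambda^T(Hx-h). \tag{2}$$

Let $x_\lambda$ be the minimizer of $L(\cdot,\lambda)$, let $d(\lambda)=L(x_\lambda,\lambda)$, and let $\Lambda^*$ be the set of maximizers of $d$ on $\mathbb D$. Weak duality is the inequality $d(\lambda)\le L(x^*,\lambda)\le f_{opt}$ for $\lambda\in\mathbb D$.

We quote one textbook fact: a proper closed convex function is $c$-strongly convex if and only if its conjugate is differentiable with a $(1/c)$-Lipschitz gradient [11, Proposition 12.60]. Thus the conjugate $f^*$ is $(1/l_f)$-strongly convex, $\nabla f^*$ is $(1/\mu_f)$-Lipschitz, and

$$d(\lambda)=-f^*(-H^T\lambda)-h^T\lambda,\quad x_\lambda=\nabla f^*(-H^T\lambda),\quad \nabla d(\lambda)=Hx_\lambda-h. \tag{3}$$

Let $l_d>0$ be any Lipschitz constant of $\nabla d$. Write $B(p,q)=d(q)+\nabla d(q)^T(p-q)-d(p)$ for the linearization error of $d$. Strong convexity of $f^*$ and smoothness of $d$ give

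$$\frac{1}{2l_f}\|H^T(p-q)\|^2\le B(p,q)\le\frac{l_d}{2}\|p-q\|^2. \tag{4}$$

In particular, $\|H\|^2\le l_fl_d$.

**Main results:** We treat general linear constraints first and obtain the equality case by rescaling time.

*COPs with equality and inequality constraints:*

With $\mathcal P_{\mathbb D}$ the Euclidean projection onto $\mathbb D$, the PDDS of [4] reads

$$\begin{cases}x(t)=x_{\lambda(t)}\\ \dot\lambda(t)=-\lambda(t)+\mathcal P_{\mathbb D}\big(\lambda(t)+\upsilon\nabla d(\lambda(t))\big),\quad\lambda(0)\in\mathbb D\end{cases} \tag{5}$$

where $0<\upsilon\le1/l_d$.

Let $J$ range over the finitely many sets with $\{1,\dots,m_1\}\subseteq J\subseteq\{1,\dots,m\}$. A subscript $J$ on a vector or matrix means that the rows outside $J$ are replaced by zeros. Define two positive constants:

- $\sigma$ is the least positive singular value among the matrices $H_J$. In the trivial case $H=0$, put $\sigma=\sqrt{l_fl_d}$.
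- $\delta$ is the least positive number among the distances $\mathrm{dist}(h_J,\mathrm{Range}(H_J))$. If they all vanish, put $\delta=\infty$.

Finally, set

$$\beta=\frac{\upsilon\sigma^2}{2l_f},\qquad T=\frac{f_{opt}-d(\lambda(0))}{\upsilon\delta^2} \tag{6}$$

with $T=0$ if $\delta=\infty$. Since $\sigma^2\le l_fl_d$, we have $0<2\beta\le1$.

**Theorem 1:** Let Assumption 1 hold and let $0<\upsilon\le1/l_d$. For every $\lambda(0)\in\mathbb D$, system (5) has a unique solution on $[0,\infty)$, and there is a point $\lambda^*\in\Lambda^*$ such that

$$\|\lambda(t)-\lambda^*\|\le\frac{\|\dot\lambda(0)\|}{\beta}\,e^{-\beta(t-T)},\quad t\ge0. \tag{7}$$

Moreover, there are $\alpha,\gamma>0$, depending on $\lambda(0)$, such that for all $t\ge0$,

$$f_{opt}-d(\lambda(t))\le\alpha e^{-\beta t} \tag{8}$$

$$\|\mathcal P_{\mathbb D}(Hx(t)-h)\|\le\sqrt{2\alpha/\upsilon}\;e^{-\beta t} \tag{9}$$

$$\|x(t)-x^*\|\le\sqrt{2\alpha/\mu_f}\;e^{-\beta t} \tag{10}$$

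$$|f(x(t))-f_{opt}|\le\gamma e^{-\beta t}. \tag{11}$$

*Proof:* See Appendix A. ■

Since $e^{-\beta t}\le e^{-\beta t/2}$, this contains every assertion of [4, Theorem 1]. That theorem also assumes that $A_1$ has full row rank and that some feasible point satisfies the inequalities strictly. Neither condition is used here. Error bound methods can also work without them [6], [8], so the main contribution is the argument itself.

An error bound proof first shows that $\Lambda^*$ is nonempty and describes it as a polyhedron. It then applies Hoffman's lemma, converts the result into a growth or residual estimate, and inserts that estimate into a Lyapunov inequality. Appendix A does not refer to $\Lambda^*$ until the trajectory is known to converge. In place of the polyhedral theory, it uses only the inequality $\|H_J^Tu\|\ge\sigma\|u\|$ on the subspace $\mathrm{Range}(H_J)$. The existence of an optimal multiplier comes out as a conclusion.

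Several ingredients have earlier sources. Using the squared speed as a Lyapunov function is Krasovskii's method. Feijer and Paganini [1] combined it with active index sets to study asymptotic stability of primal-dual dynamics, and this is the closest precedent we know for the method. Discarding finitely many pieces on which a residual stays away from zero is an idea of Robinson [9]; see also [10, Theorem 4]. The three-point identity in Step 1 is that of Chen and Teboulle [12], and Step 2 is the usual estimate for a monotone integrable quantity. Constants such as $\sigma$ also occur in estimates of Hoffman constants [13]. A slow phase followed by an exponential one is obtained in [14] for weakly contracting systems with a locally exponentially stable equilibrium.

*COPs with equality constraints:*

For $m_2=0$, the system considered in [4, Theorem 2] is

$$x(t)=x_{\lambda(t)},\qquad\dot\lambda(t)=\nabla d(\lambda(t)). \tag{12}$$

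It receives a separate proof in [4], because $\Lambda^*$ is unbounded when the rows of $A_1$ are dependent. Theorem 1 already covers this situation. For $A_1\ne0$, the constant $\sigma$ is now the least positive singular value of $A_1$.

**Theorem 2:** Let Assumption 1 hold with $m_2=0$, and put $\bar\beta=\sigma^2/(2l_f)$. Every solution of (12) has a limit $\lambda^*\in\Lambda^*$, and

$$\|\lambda(t)-\lambda^*\|\le\bar\beta^{-1}\|A_1x(0)-b_1\|e^{-\bar\beta t},\quad t\ge0.$$

For some $K>0$ depending on $\lambda(0)$, each of $f_{opt}-d(\lambda(t))$, $\|A_1x(t)-b_1\|$, $\|x(t)-x^*\|$, and $|f(x(t))-f_{opt}|$ is at most $Ke^{-\bar\beta t}$ for all $t\ge0$.

*Proof:* See Appendix B. ■

**Illustrative examples:**

Two exactly solvable problems test the constants in (6). First, minimize $x^2/2$ subject to $x\le1$ and $-x\le1$, a problem that satisfies the assumptions of [4]. Here

$$d(\lambda)=-\tfrac12(\lambda_1-\lambda_2)^2-\lambda_1-\lambda_2,\quad\Lambda^*=\{0\},\quad l_d=2,\quad\delta=\sqrt2.$$

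Take $\upsilon=1/2$ and $\lambda(0)=(R,R)$ with $R\ge1$. Then $\lambda(t)=(R-t/2)(1,1)$ until time $2R-1$, after which it decays like $e^{-t}$. Formula (6) gives $T=2R$, which exceeds the true duration of the slow phase by one time unit.

In this example, the initial speed is $1/\sqrt2$ and the initial distance to $\Lambda^*$ is $\sqrt2R$. Hence the error bound [4, Eq. (18)] cannot hold on all of $\mathbb D$ with a single constant. In [5, Theorem 3.2], the constant does depend on the point. The distance has also only halved at time $R$, so no estimate $\mathrm{dist}(\lambda(t),\Lambda^*)\le Ce^{-ct}\,\mathrm{dist}(\lambda(0),\Lambda^*)$ holds with $C,c>0$ independent of $\lambda(0)$. This affects the proof of [4, Theorem 1], but not its statement.

Second, minimize $(l_f/2)\|x\|^2$ subject to $A_1x=0$, where $A_1\ne0$. System (5) becomes $\dot\lambda=-(\upsilon/l_f)A_1A_1^T\lambda$, whose slowest decaying mode has rate $2\beta$. Thus the rate in (6) cannot in general be improved by more than a factor of two.

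**Conclusions:** For a smooth strongly convex cost, feasible linear constraints, and $0<\upsilon\le1/l_d$, exponential convergence of PDDS (5) follows from a differential inequality for the speed of the multiplier and elementary linear algebra. The argument yields both theorems of [4] with explicit rates.

**Appendix A:**

*Proof of Theorem 1:* The vector field in (5) is globally Lipschitz, so there is a unique global $C^1$ solution. The functions $w=\dot\lambda$ and $r=\nabla d(\lambda)=Hx-h$ are locally Lipschitz in $t$, hence locally absolutely continuous and differentiable almost everywhere. In coordinates, (5) says

$$w_i=\upsilon r_i\quad(i\le m_1),\qquad w_i=\max\{\upsilon r_i,-\lambda_i\}\quad(i>m_1). \tag{13}$$

Thus $e^t\lambda_i(t)$ is nondecreasing for $i>m_1$, and $\lambda(t)$ stays in $\mathbb D$. At each time, put

$$J=\{i:w_i=\upsilon r_i\},\qquad u=w_J,\qquad z=w-u.$$

*Step 1: The speed never increases.* Fix $t>0$ at which $w$ and $r$ are differentiable, and take $J$ at this time. For $i\in J$, the function $w_i-\upsilon r_i$ is nonnegative at all times and vanishes at $t$, so its derivative at $t$ is zero. For $i\notin J$, the same holds for $w_i+\lambda_i$. Hence $\dot w_i=\upsilon\dot r_i$ on $J$ and $\dot w_i=-w_i$ off $J$, which gives

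$$\frac{d}{dt}\|w\|^2=2\upsilon u^T\dot r-2\|z\|^2.$$

For $\varepsilon>0$, put $p=\lambda+\varepsilon u$ and $q=\lambda+\varepsilon w$. Expanding the definition of $B$ and then applying (4), we get

$$\begin{aligned}\varepsilon u^T\big(\nabla d(q)-\nabla d(\lambda)\big)&=B(p,q)-B(p,\lambda)-B(\lambda,q)\\&\le\frac{\varepsilon^2}{2}\Big(l_d\|z\|^2-\frac1{l_f}\|H^Tu\|^2\Big).\end{aligned}$$

Since $q=\lambda(t+\varepsilon)+o(\varepsilon)$ and $\nabla d$ is Lipschitz, the left side equals $\varepsilon^2u^T\dot r+o(\varepsilon^2)$. Therefore $2u^T\dot r\le l_d\|z\|^2-\|H^Tu\|^2/l_f$. As $\upsilon l_d\le1$, we obtain

$$\frac{d}{dt}\|w\|^2\le-\frac{\upsilon}{l_f}\|H^Tu\|^2-\|z\|^2\quad\text{for almost every }t. \tag{14}$$

In particular, $\|w\|$ is nonincreasing.

*Step 2: The speed becomes small.* Every coordinate satisfies $w_i^2\le\upsilon r_iw_i$. Indeed, equality holds on $J$, and off $J$ we have $\upsilon r_i<w_i=-\lambda_i\le0$. Summing gives $\|w\|^2\le\upsilon\frac{d}{dt}d(\lambda)$. By Step 1 and weak duality,

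$$t\|w(t)\|^2\le\int_0^t\|w(s)\|^2\,ds\le\upsilon\big(f_{opt}-d(\lambda(0))\big).$$

Hence $\|w(t)\|<\upsilon\delta$ for all $t>T$.

*Step 3: A small speed decays exponentially.* Let $t>T$. Since $u=\upsilon(H_Jx-h_J)$, we have

$$\mathrm{dist}(h_J,\mathrm{Range}(H_J))\le\|u\|/\upsilon<\delta.$$

By the definition of $\delta$, this distance is zero. Thus $u\in\mathrm{Range}(H_J)$, and so $\|H^Tu\|=\|H_J^Tu\|\ge\sigma\|u\|$. Now (14) and $2\beta\le1$ give

$$\frac{d}{dt}\|w\|^2\le-2\beta\|u\|^2-\|z\|^2\le-2\beta\|w\|^2\quad\text{for almost every }t>T.$$

Together with monotonicity on $[0,T]$, this yields $\|w(t)\|\le\|w(0)\|e^{-\beta(t-T)}$ for all $t\ge0$. Integrating over $[t,\infty)$ shows that $\lambda(t)$ has a limit $\lambda^*\in\mathbb D$ satisfying (7).

*Step 4: The limit is optimal, and the errors inherit the rate.* Put $r^*=Hx_{\lambda^*}-h$. Letting $t\to\infty$ in (13) gives $r_i^*=0$ for $i\le m_1$ and $\max\{\upsilon r_i^*,-\lambda_i^*\}=0$ for $i>m_1$. So $x_{\lambda^*}$ is feasible and $(\lambda^*)^Tr^*=0$, whence

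$$f_{opt}\le f(x_{\lambda^*})=d(\lambda^*)\le f_{opt}.$$

Thus $\lambda^*\in\Lambda^*$ and $x_{\lambda^*}=x^*$.

Viewed as functions of $\lambda$, the four left sides of (8)–(11) vanish at $\lambda^*$. By (3) and Assumption 1, they are Lipschitz on bounded sets. By (7), they are therefore at most $Ke^{-\beta t}$ along the trajectory, for some $K>0$. Take $\gamma=K$ and $\alpha=\max\{K,\upsilon K^2/2,\mu_fK^2/2\}$. ■

**Appendix B:**

*Proof of Theorem 2:* Here $\mathcal P_{\mathbb D}$ is the identity, and the only admissible index set is $J=\{1,\dots,m\}$. Feasibility gives $h\in\mathrm{Range}(H)$, so $\delta=\infty$ and $T=0$. If $\lambda$ solves (12) and $\upsilon=1/l_d$, then $s\mapsto\lambda(\upsilon s)$ solves (5) with initial velocity $\upsilon(A_1x(0)-b_1)$. Apply Theorem 1 at $s=t/\upsilon$ and use $\beta=\upsilon\bar\beta$. ■
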